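# Nearly Square-Root Lower Bounds for Entropic Transport Potentials with a Polynomial Source in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the potentials of quadratic entropic optimal transport converge when the source is smooth and the target is only assumed to lie in the unit ball. In every sufficiently large dimension $d$, we construct a positive polynomial density on the cube whose worst-case $L^1$ error is at least $\varepsilon^{1/2+C/\log d}$ for small $\varepsilon$. The error is $O(\varepsilon^{1/2})$ for every density bounded above and below on a convex body. Thus $1/2$ is the best exponent valid for all targets and dimensions, whatever smoothness is required of the source. The lower bound is attained by uniform measures on polynomially many points and, along a sequence $\varepsilon\to0$, by a single target. For the same source, the unregularized potential is at best $(1/2+C/\log d)$-Hölder from $\mathrm W_\infty$ to $L^1$.

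## 1 INTRODUCTION

Entropic regularization is a standard way to compute optimal transport (Cuturi, 2013). For compactly supported probability measures $\rho,\mu$ on $\mathbb R^d$ and $\varepsilon\ge0$, the quadratic problem can be written as

$$\max_{\pi\in\Pi(\rho,\mu)}\int\langle x|y\rangle\,\mathrm d\pi-\varepsilon\,\mathrm{KL}(\pi|\rho\otimes\mu).\tag{$\mathrm P_\varepsilon$}$$

Its dual solutions, the potentials, converge as $\varepsilon\to0$ in great generality (Nutz & Wiesel, 2022). Rates are known in several settings.

For discrete marginals, the solution of $(\mathrm P_\varepsilon)$ converges exponentially fast (Cominetti & San Martín, 1994; Weed, 2018). For continuous marginals, López-Rivera (2025) gave locally uniform rates under convexity assumptions. González-Sanz, Mordant & Sheng (2026) found the $L^1$ rate $\varepsilon\log(1/\varepsilon)$ for the sum of the two potentials when the Brenier potential is smooth and strongly convex. Mulcahy & Pal (2026) identified the term of order $\varepsilon$ in the entropic map for smooth, strongly log-concave marginals.

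In the semi-discrete setting, Altschuler, Niles-Weed & Stromme (2022) showed that the dual vector satisfies $\psi^\varepsilon-\psi^0=o(\varepsilon)$. For a positive $\alpha$-Hölder density on a convex body, Delalande (2022) proved that, for $0<\alpha'<\alpha$,

$$\|\dot\psi^\varepsilon\|_2\lesssim\min(\varepsilon^{\alpha'},1),\qquad \|\psi^\varepsilon-\psi^0\|_\infty\lesssim\varepsilon^{1+\alpha'}.\tag{1}$$

The constants in (1) depend on the number of atoms of $\mu$, their masses, their separation and their angles. This matters when $\mu$ discretizes another measure, since the number of atoms then grows as $\varepsilon$ decreases.

These results suggest that a smooth source might give a linear rate, up to logarithms, for all targets at once. We show that this is false. In high dimension, the rate for a polynomial source can be almost as slow as $\sqrt\varepsilon$, a rate that requires no continuity of the density. We know of no earlier example in which a smooth positive density on a convex body and a compactly supported target give a rate polynomially slower than linear.

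Section 2 states the results. Section 3 reduces them to two theorems, which are proved in Sections 4 and 5. The Appendix assembles the proofs.

## 2 LOWER BOUNDS FOR ENTROPIC OPTIMAL TRANSPORT

### 2.1 Sources, Targets and Potentials

Throughout, $\mathcal Y$ is the closed unit ball of $\mathbb R^d$ and targets belong to $\mathcal P(\mathcal Y)$.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is a convex body, and $\rho$ is a probability density on $\mathcal X$ with $0<m_\rho\le\rho\le M_\rho<\infty$.*

For $\varepsilon>0$, the solution of $(\mathrm P_\varepsilon)$ has density $\exp((\langle x|y\rangle-\phi^\varepsilon_\mu(x)-g(y))/\varepsilon)$ with respect to $\rho\otimes\mu$, for some function $g$. For $\varepsilon=0$, we let $\phi^0_\mu$ be the Brenier potential, so that $(\nabla\phi^0_\mu)_\#\rho=\mu$. These functions are convex and $1$-Lipschitz, and we normalize them by $\int\phi^\varepsilon_\mu\,\mathrm d\rho=0$.

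For each $\varepsilon\ge0$, uniqueness and the Arzelà–Ascoli theorem show that $\mu\mapsto\phi^\varepsilon_\mu$ is continuous from the weak topology to the uniform norm. Moreover, $\phi^\varepsilon_\mu\to\phi^0_\mu$ uniformly as $\varepsilon\to0$.

When $\mu=\sum_{i=1}^N\mu_i\delta_{y_i}$, the vector $\psi^\varepsilon\in\mathbb R^N$ in (1) is the solution of the semi-dual problem whose entries sum to zero. Up to additive constants,

$$\phi^\varepsilon_\mu(x)=\varepsilon\log\sum_i e^{(\langle x|y_i\rangle-\psi_i^\varepsilon)/\varepsilon},\qquad \phi^0_\mu(x)=\max_i\big(\langle x|y_i\rangle-\psi^0_i\big).\tag{2}$$

### 2.2 Worst-case Behavior of Potentials

Write $\eta_d=C_*/\log d$, where $C_*$ is an absolute constant fixed in the proof.

**Theorem 2.1.** *There is an absolute constant $d_0$ such that, for every $d\ge d_0$, we have $\eta_d\le1/8$ and there is a positive polynomial density $\rho$ on $[-1,1]^d$ with the following properties.*

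*(i) For all sufficiently small $\varepsilon>0$,*

$$\varepsilon^{1/2+\eta_d}\le\sup_{\mu\in\mathcal P(\mathcal Y)}\|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^1(\rho)}\le C(\rho)\,\varepsilon^{1/2}.$$

*(ii) There is a single $\mu\in\mathcal P(\mathcal Y)$ such that $\|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^1(\rho)}\ge\varepsilon^{1/2+\eta_d}$ along a sequence $\varepsilon\to0$.*

The upper bound holds in every dimension under Assumption 1 alone (Proposition 3.1). The lower bound transfers to the quantities in (1).

**Corollary 2.2.** *Let $d\ge d_0$ and let $\rho$ be as in Theorem 2.1. For all sufficiently small $\varepsilon$, there is a uniform measure $\mu$ on $N=\lceil\varepsilon^{-3d}\rceil$ distinct points of $\mathcal Y$ such that*

$$\|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^1(\rho)}\ge\varepsilon^{1/2+\eta_d},\qquad \|\psi^\varepsilon-\psi^0\|_\infty\ge\varepsilon^{1/2+\eta_d},$$

$$\sup_{0<s\le\varepsilon}\|\dot\psi^s\|_\infty\ge\varepsilon^{-1/2+\eta_d}\ge N^{1/(9d)}.$$

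**Remark 2.1** (Constants). Even the weakest form of (1), namely $\|\dot\psi^\varepsilon\|_\infty\lesssim1$, therefore needs a constant that grows like a power of $N$. This happens for one fixed polynomial source and equal weights.

**Remark 2.2** ($\varepsilon$-scaling). For the pair in Theorem 2.1(ii), the warm-start error $\|\phi_\mu^\varepsilon-\phi_\mu^{\varepsilon/2}\|_{L^1(\rho)}$ is not $O(\varepsilon^\beta)$ for any $\beta>1/2+\eta_d$. Otherwise, summing over dyadic scales would contradict the theorem.

### 2.3 Instability of the Unregularized Potential

**Theorem 2.3.** *Let $d\ge d_0$ and let $\rho$ be as in Theorem 2.1. For all sufficiently small $\tau>0$, there are $\mu,\nu\in\mathcal P(\mathcal Y)$ with*

$$\mathrm W_\infty(\mu,\nu)\le\tau,\qquad\|\phi^0_\mu-\phi^0_\nu\|_{L^1(\rho)}\ge\tau^{1/2+\eta_d}.$$

**Remark 2.3** (Earlier stability results). Under Assumption 1, Delalande & Mérigot (2023) proved $\|\phi^0_\mu-\phi^0_\nu\|_{L^2(\rho)}\lesssim\mathrm W_1(\mu,\nu)^{1/2}$. A known example limits this exponent to $1/2+1/d$ (see Han & Zhu, 2026, Section 5.4). That example moves a small mass by distance one, so it gives no obstruction in $\mathrm W_\infty$.

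The potential is Lipschitz in $\mathrm W_2$ for uniform sources on convex bodies (OpenAI, 2026) and for strongly log-concave sources (Ruan, 2026). Letrouit & Manole (2026) give obstructions for some log-concave sources with unbounded support. Theorem 2.3 shows that smoothness on a cube does not improve the dimension-free exponent $1/2$, even from $\mathrm W_\infty$ to $L^1$.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $A:B=\operatorname{tr}(A^\top B)$. The cofactor matrix is $\operatorname{cof}A=(\det A)A^{-\top}$. Recall that $\operatorname{cof}\nabla^2\Psi$ has divergence-free rows for every smooth $\Psi$. If $\mathcal B$ is an open ball, $s\mathcal B$ is the concentric ball with $s$ times its radius. Constants hidden in $\lesssim$ may depend on the dimension, the source and other fixed data. They never depend on $\varepsilon$ or on the frequency $\lambda$ introduced below.

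## 3 SPLITTING THE TARGET

We look for two targets whose entropic potentials are much closer than their unregularized potentials. Call a measure *even* if it is invariant under reflection of the last coordinate. For an even target $\mu$, call a bounded Borel function $a\ge0$ *admissible* if $a(y)y_d=0$ and $y\pm a(y)e_d\in\mathcal Y$ for $\mu$-a.e. $y$. The split target is

$$\mu^a=\int\tfrac12\big(\delta_{y+a(y)e_d}+\delta_{y-a(y)e_d}\big)\,\mathrm d\mu(y).$$

The entropic problem sees a splitting only at second order in $a$.

**Proposition 3.1.** *Under Assumption 1, the following bounds hold for $0<\varepsilon\le1$ and $\mu,\nu\in\mathcal P(\mathcal Y)$, with constants depending only on $\mathcal X$ and $\rho$.*

*(i) $\|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^2(\rho)}\lesssim\varepsilon^{1/2}$.*

*(ii) $\|\phi^\varepsilon_\mu-\phi^\varepsilon_\nu\|_{L^2(\rho)}\lesssim\varepsilon^{-1/2}\mathrm W_2(\mu,\nu)$ and $\|\phi^0_\mu-\phi^0_\nu\|_{L^2(\rho)}\lesssim\mathrm W_2(\mu,\nu)^{1/2}$.*

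*(iii) If $\rho,\mu$ are even and $a$ is admissible, then $\|\phi^\varepsilon_{\mu^a}-\phi^\varepsilon_\mu\|_{L^2(\rho)}\lesssim\varepsilon^{-3/2}\|a\|_\infty^2$.*

*Proof.* By continuity we may assume that the targets are finitely supported. In (iii), we do so by approximating the joint law of $(y,a(y))$, keeping evenness and admissibility.

Let $\pi$ solve $(\mathrm P_\varepsilon)$, and let $\pi_x$ be its conditional law given $x$. Theorem 3.2 of Delalande (2022) gives, for $v\in\mathbb R^N$,

$$\operatorname{Var}_\mu(v)\le\Big(e^{\operatorname{diam}\mathcal X}\frac{M_\rho}{m_\rho}+\varepsilon\Big)\frac1\varepsilon\int\operatorname{Var}_{\pi_x}(v)\,\mathrm d\rho(x).$$

The integral is at most $\|f(x)+v_i\|^2_{L^2(\pi)}$ for every $f\in L^2(\rho)$. By the triangle inequality,

$$\operatorname{Var}_\rho(f)^{1/2}\lesssim\varepsilon^{-1/2}\|f(x)+v_i\|_{L^2(\pi)}.\tag{3}$$

Write $\pi(\mathrm dx,i)=e^{-\mathcal E(x,i)}\rho(\mathrm dx)$ with $\varepsilon\mathcal E=\phi(x)+\psi_i-\langle x|y_i\rangle$, where $\psi$ is shifted so that $\phi$ has mean zero. Keep the weights fixed, and either vary $\varepsilon$ or move the atoms along distinct affine paths. The potentials are $\mathcal C^1$ in the parameter by the implicit function theorem. Atoms collide at only finitely many times, and (3) applies at all other times. Differentiating the marginal constraints shows that $\dot{\mathcal E}$ is orthogonal in $L^2(\pi)$ to all functions $f(x)+v_i$. Let $\mathsf P$ be the orthogonal projection onto these functions.

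(i) When $\varepsilon$ varies, $\dot\phi+\dot\psi_i-c_i=\mathsf P(\mathcal E-c_i)$ for every $c\in\mathbb R^N$. The conditional law of $x$ given $i$ is at most $M_\rho/m_\rho$ times the log-concave probability density proportional to $e^{-\mathcal E(\cdot,i)}\mathbb 1_{\mathcal X}$. Every log-concave density $h$ on $\mathbb R^d$ satisfies $\operatorname{Var}_h(\log h)\le d$ (see Fradelizi, Madiman & Wang, 2016). Hence $\|\mathcal E-c_i\|^2_{L^2(\pi)}\le dM_\rho/m_\rho$ for a suitable $c$. By (3), $\|\dot\phi\|_{L^2(\rho)}\lesssim\varepsilon^{-1/2}$, and we integrate in $\varepsilon$.

(ii) When the atoms move, $\dot\phi+\dot\psi_i=\mathsf P\langle x|\dot y_i\rangle$. Moving them along an optimal coupling and using (3) gives the first bound. Combining it with (i) at $\varepsilon=\mathrm W_2(\mu,\nu)/2$ gives the second.

(iii) Use the paths $y_i+\xi sa_ie_d$ with $s\in[0,1]$ and $\xi=\pm1$, leaving atoms with $a_i=0$ unsplit. By symmetry, $\psi$ does not depend on $\xi$. The conditional mean of $\xi$ given $(x,i)$ is therefore $\tanh(sa_ix_d/\varepsilon)$, and

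$$\|\dot\phi+\dot\psi\|^2_{L^2(\pi)}=\mathbb E_\pi\big[(\dot\phi+\dot\psi)\,a_ix_d\tanh(sa_ix_d/\varepsilon)\big].$$

Thus $\|\dot\phi+\dot\psi\|_{L^2(\pi)}\lesssim\|a\|_\infty^2/\varepsilon$. Apply (3) and integrate in $s$. ∎

We now define the source. Let $n,k\ge2$ be integers, and put

$$D=2n+1,\qquad d=4n+2,\qquad Q=[-1,1]^D,\qquad T=[1/k,1]^{2n}.$$

On the box $\mathcal X=Q\times T\times[-1,1]$, set

$$\rho(x,t,r)=2^{-D-1}\theta(t)\Big(1+t_1\big(r^2-\tfrac13\big)\Big),\qquad\theta(t)\propto\sum_{j=1}^{2n}\big(2n+1-|t-e_j|^2\big)^k,\tag{4}$$

where $\theta$ is a probability density on $T$. Then $\rho$ is a positive, even polynomial density, and the conditional mean of $|r|$ given $(x,t)$ is $\frac12+\frac{t_1}{12}$. As $k\to\infty$, $\theta$ converges weakly to $\theta_*=\frac1{2n}\sum_j\delta_{e_j}$.

Given smooth, uniformly convex functions $\Psi_1,\dots,\Psi_{2n}$ on $\mathbb R^D$, put $\Psi_t=\sum_jt_j\Psi_j$. The Legendre transform $\Psi_t^*(x)$ is jointly convex in $(x,t)$, and it will serve locally as a Brenier potential. Its response to a splitting involves two symmetric, divergence-free matrix fields:

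$$U=D\int_T\operatorname{cof}(\nabla^2\Psi_t)\,\theta(t)\,\mathrm dt,\qquad V=D\int_Tt_1\operatorname{cof}(\nabla^2\Psi_t)\,\theta(t)\,\mathrm dt.$$

The first theorem says that a bound on $U:\nabla^2u$ gives almost no control on $u$ beyond one derivative.

**Theorem 3.2** (Growth of the Hessian). *There are absolute constants $C_0,n_0$ such that the following holds for $n\ge n_0$, $\eta=C_0/\log n$, and $k$ large enough in terms of $n$. For every $\lambda\ge1$ there are smooth functions $\Psi_j$ with $\Psi_j(0)=0$, $\nabla\Psi_j(0)=0$ and*

$$\mathrm{Id}\lesssim\nabla^2\Psi_j\lesssim\mathrm{Id},\qquad|\nabla^3\Psi_j|\lesssim\lambda.\tag{5}$$

*Moreover, for every ball $\mathcal B\subset\mathbb R^D$ of radius $4\pi\sqrt D$, there is $u\in\mathcal C_c^\infty(\frac12\mathcal B)$ with*

$$\|\nabla^{1+i}u\|_{L^4}\lesssim\lambda^i\ \ (i=0,1,2),\qquad\|U:\nabla^2u\|_{L^4}\lesssim1,\qquad\|V:\nabla^2u\|_{L^2}\gtrsim\lambda^{1-\eta}.\tag{6}$$

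The second theorem turns this growth into instability.

**Theorem 3.3** (Response to a splitting). *Let $\rho$ be given by (4). Fix $0<\eta<1/4$, a ball $\mathcal B\subset\mathbb R^D$ of any radius, and $x_*\in Q$. For each $\lambda\ge1$, let smooth functions $\Psi_j$ and $u\in\mathcal C_c^\infty(\frac12\mathcal B)$ satisfy (5) and (6). Let $\nu=\nu_\lambda$ be even targets supported in a fixed compact subset of the interior of $\mathcal Y$. Assume that for all $y\in2\mathcal B$ and all $(t,r)$, the point $x_*+\nabla\Psi_t(y)$ is interior to $Q$ and*

$$\phi^0_\nu\big(x_*+\nabla\Psi_t(y),t,r\big)=\Psi_t^*(\nabla\Psi_t(y))+\mathrm{const}.\tag{7}$$

*Then for large $\lambda$ there is an admissible $a$, which is a function of the first $D$ coordinates supported in $\mathcal B$, such that*

$$\|a\|_\infty\le\lambda^{-2-28\eta},\qquad\|\phi^0_{\nu^a}-\phi^0_\nu\|_{L^{4/3}(\rho)}\gtrsim\lambda^{-1-31\eta}.$$

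At $\varepsilon=\lambda^{-2}$, Proposition 3.1(iii) bounds the change in the entropic potential by a multiple of $\lambda^{-1-56\eta}$. One of the targets $\nu,\nu^a$ must therefore have a large error. The Appendix gives the details.

## 4 GROWTH OF $\nabla^2u$

This section proves Theorem 3.2. We add oscillations to the $\Psi_j$ one scale at a time. Each step multiplies the frequency by $C\sqrt n$ and the Hessian of the solution by $c\sqrt n$.

Amplifying Hessians by successive oscillations is a familiar idea from convex integration. See Conti, Faraco & Maggi (2005), and Le, Sun & Tran (2026) for nondivergence equations. Here the coefficients must be averages of cofactor matrices, and the gain must nearly equal the frequency ratio. High dimension makes the latter possible.

In this section, $c$, $C$ and $O(\cdot)$ involve only absolute constants, independent of all the following parameters. We choose an absolute constant $K\ge1$, then an absolute constant $R$ with $R/K$ large, then $n\ge R^8$, and finally $k$. We work on $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ with coordinates $y_0,\dots,y_{2n}$. All tori carry their uniform probability measure, and $\|\cdot\|_\Omega$ is the $L^2$ norm over $\Omega$.

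**The oscillating profiles.** For $z\in\mathbb T^n$, let

$$\Theta(z)=n^{-1/2}\sum_{i=1}^n\cos z_i,\qquad S=R\tanh(\Theta/R).$$

Then $\Delta\Theta=-\Theta$, $|\nabla\Theta|\le1$, $|\nabla^2\Theta|\le1$ and $\|\Theta\|_{L^6}\le C$. Put $s=\operatorname{sech}^2(\Theta/R)$. We have

$$\nabla S=s\nabla\Theta,\qquad\Delta S=-s\Theta+O(1/R),\qquad0\le1-s\le\Theta^2/R^2,\qquad|S-\Theta|\le|\Theta|^3/R^2.$$

Consequently,

$$|S|+|\Delta S|\le CR,\qquad|\nabla S|+|\nabla^2S|+\|S\|_{L^2}\le C,\qquad\|S+\Delta S\|_{L^2}\le C/R.\tag{8}$$

Let $I=[\pi/2,3\pi/2]$ and $I^+=[\pi/4,7\pi/4]$. Fix a smooth $2\pi$-periodic function $p$ that vanishes near $0$ and equals $e^{\sqrt2z_0}$ on $I^+$. Define

$$H(z_0,z)=(p''-2p)(z_0)\,S(z),\qquad P(z_0,z)=(p''-p)(z_0)\,S(z).$$

For $z_0\in I^+$ we have $H=0$ and $P=pS$. The quantities $H,\nabla H,\nabla^2H,\Delta H,P,\nabla P$ are bounded by $CR$, and $\|\nabla P\|_{L^2}\le C$.

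**The convex functions.** For $1\le j\le2n$, put

$$G_j=\mathrm{Id}+2n\,e_je_j^\top,\qquad A_j=G_j^{-1},\qquad U_*=\frac1{2n}\sum_jG_j=\operatorname{diag}(1,2,\dots,2).$$

Note that $\det A_j=1/D$. Let $\gamma=R^{-3}$, choose $\Lambda\in4\mathbb N$ with $R^2\sqrt n\le\Lambda\le2R^2\sqrt n$, and set $\lambda_q=\Lambda^q$. Let $J_q=\{1,\dots,n\}$ for even $q$ and $J_q=\{n+1,\dots,2n\}$ for odd $q$. Starting from $\Omega_{-1}=\mathbb T^D$, define

$$\Omega_q=\{y\in\Omega_{q-1}:\lambda_qy_0\in I+2\pi\mathbb Z\},\qquad\Omega_q^+=\{y\in\Omega_{q-1}:\lambda_qy_0\in I^++2\pi\mathbb Z\}.$$

Since $4$ divides $\Lambda$, the set $\Omega_q$ is a union of grid cubes of side $2\pi/\lambda_{q+1}$. For $j\in J_q$, set

$$g_j^q(y)=\gamma\lambda_{q+1}^{-2}\,\mathbb 1_{\Omega_q}(y)\cos(\lambda_qy_j)\,H\big(\lambda_{q+1}y_0,\lambda_{q+1}y_{J_{q+1}}\big),$$

and set $g_j^q=0$ for $j\notin J_q$. These functions are smooth because $p$ vanishes near $0$. They vanish with all their derivatives outside $\Omega_q\setminus\Omega_{q+1}^+$, and these sets are disjoint for different $q$. Let

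$$\Psi_j^q(y)=\tfrac12\langle y|A_jy\rangle+\sum_{i<q}g_j^i(y),$$

and let $U_q,V_q$ be the associated periodic matrix fields. On $\Omega_q^+$ they equal the constant matrices $U_0,V_0$.

Put $E_j=G_j^{1/2}\nabla^2g_j^q\,G_j^{1/2}$. The variable $y_j$ enters $g_j^q$ only through $\cos(\lambda_qy_j)$, and $\sqrt D/\Lambda\le C/R^2$. Hence

$$|E_j|+|\operatorname{tr}E_j|\le CR\gamma=C/R^2.\tag{9}$$

It follows that $\det(\mathrm{Id}+\sigma E_j)=1+O(R^{-2})$ for $0\le\sigma\le1$. Since

$$D\operatorname{cof}(A_j+\nabla^2g_j^q)=G_j^{1/2}\operatorname{cof}(\mathrm{Id}+E_j)\,G_j^{1/2},$$

we obtain

$$\|U_q-U_*\|_{\mathrm{op}}\le C/R^2,\qquad|U_0-U_*|\le1/n,\qquad\big|V_0-\tfrac1{2n}G_1\big|\le1/n.\tag{10}$$

Indeed, with $\theta_*$ in place of $\theta$, the first bound follows by averaging and the other two differences vanish. The integrands are polynomials in $t$ whose degrees and coefficients are bounded in terms of $n$ alone. So (10) holds for $\theta$ once $k$ is large, uniformly in $q$ and $y$.

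**The solutions.** By symmetry, $U_0$ is a positive multiple of $\operatorname{diag}(1,\kappa^2,\dots,\kappa^2)$, with $\kappa$ close to $\sqrt2$. Let $u_0=p_0(y_0)\Theta(y_{J_0})$, where $p_0$ is smooth, periodic and equal to $e^{\kappa y_0}$ on $I^+$. Then $f_0=U_0:\nabla^2u_0$ vanishes on $\Omega_0^+$. Let $u_q$ be the periodic solution with mean zero of

$$\operatorname{div}(U_q\nabla u_q)=U_q:\nabla^2u_q=f_0.$$

In particular, $U_0:\nabla^2u_q=0$ on $\Omega_q^+$. We track the quantities

$$b_q=\sum_{j\in J_q}\cos(\lambda_qy_j)\,\partial_{jj}u_q,\qquad\beta_q=\|b_q\|_{\Omega_q},\qquad m_q=\|\nabla^2u_q\|_{\Omega_q}+\lambda_q^{-1}\|\nabla^3u_q\|_{\Omega_q}.$$

Cauchy–Schwarz gives $\beta_q\le\sqrt n\,m_q$. The construction keeps this inequality nearly saturated.

**Proposition 4.1.** *There is an absolute constant $c_1>0$ such that, for all $q\ge0$,*

$$\sqrt n\,m_q\le K\beta_q\qquad\text{and}\qquad\beta_{q+1}\ge c_1\gamma\sqrt n\,\beta_q.$$

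*Proof.* We have $b_0=-p_0n^{-1/2}\sum_{j\in J_0}\cos^2y_j$, so $\beta_0\ge c\sqrt n$. Also $m_0\le C$. The first inequality thus holds at $q=0$ if $K$ is large. Assume that it holds at $q$.

Abbreviate $b=b_q$, $\beta=\beta_q$, $B=\nabla^2u_q$, $g_j=g_j^q$, $c_j=\cos(\lambda_qy_j)$ and $\lambda'=\lambda_{q+1}$. The profiles $p,\Theta,S,H,P$ and their derivatives are evaluated at $(\lambda'y_0,\lambda'y_{J_{q+1}})$. Their gradients are viewed as vectors of $\mathbb R^D$ supported on the indices $\{0\}\cup J_{q+1}$.

Since $|\nabla b|\le\lambda_q|B|+\sqrt n\,|\nabla^3u_q|$ and $n\ge R^8$, the induction hypothesis gives

$$\frac{\|\nabla b\|_{\Omega_q}}{\lambda'}\le\frac{K\beta}{R^2},\qquad m_q\le\frac KR\,\gamma\beta.\tag{11}$$

The Poincaré constant of a cube of side $2\pi/\lambda'$ is $2/\lambda'$ in every dimension. Replacing $b$ by its mean on each grid cube therefore shows that, for every bounded periodic $\omega$,

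$$\Big|\,\|b\,\omega(\lambda'\cdot)\|_{\Omega_q}-\beta\|\omega\|_{L^2}\Big|\le C\|\omega\|_\infty\frac{K\beta}{R^2}.\tag{12}$$

*Step 1: the equation for the increment.* The derivative of the cofactor map at a symmetric invertible matrix $M$ is

$$\operatorname{cof}'(M)[B]=\det M\,\big(\operatorname{tr}(M^{-1}B)M^{-1}-M^{-1}BM^{-1}\big).$$

The expression $\operatorname{cof}'(M)[B]:B'$ is the second derivative of the determinant, so it is symmetric in $B,B'$. When $M$ and $B$ are Hessian fields, $\operatorname{cof}'(M)[B]$ is divergence-free. With $A_t=\sum t_jA_j$ and $g_t=\sum t_jg_j$, these two facts give $(U_{q+1}-U_q):B=\operatorname{div}F$, where

$$F=D\int_T\int_0^1\operatorname{cof}'(A_t+\sigma\nabla^2g_t)[B]\,\nabla g_t\,\mathrm d\sigma\,\theta(t)\,\mathrm dt.$$

Hence $v=u_{q+1}-u_q$ satisfies

$$\operatorname{div}(U_{q+1}\nabla v+F)=0.\tag{13}$$

We claim that, pointwise,

$$F=\frac\gamma{\lambda'}\mathbb 1_{\Omega_q}\Big(b\,\nabla H+O\big(\sqrt n\,|B|/R\big)\Big).\tag{14}$$

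The integrand defining $F$ is a polynomial in $t$ with coefficients bounded by $C(n)\gamma|B|\mathbb 1_{\Omega_q}/\lambda'$. As for (10), it suffices to prove (14) for $\theta_*$, and the resulting choice of $k$ does not depend on $q$.

On $\Omega_q$ we have $2\operatorname{tr}B-B_{00}=(U_*-U_0):B$, so $|\operatorname{tr}B|\le|B|$. Put $\tilde B_j=G_j^{1/2}BG_j^{1/2}$ and $s_j=|\tilde B_j|+|\operatorname{tr}\tilde B_j|$. Then

$$\operatorname{tr}\tilde B_j=\operatorname{tr}B+2nB_{jj},\qquad|\tilde B_j|^2\le|B|^2+2D|Be_j|^2+D^2B_{jj}^2,$$

and so $\frac1{2n}\sum_js_j^2\le Cn|B|^2$.

For $j\in J_q$, the integrand at $t=e_j$, including the factor $D$, equals

$$G_j^{1/2}\operatorname{cof}'(\mathrm{Id}+\sigma E_j)[\tilde B_j]\,G_j^{1/2}\nabla g_j.$$

By (9), $\operatorname{cof}'(\mathrm{Id}+\sigma E_j)[\tilde B_j]=(\operatorname{tr}\tilde B_j)\mathrm{Id}-\tilde B_j+O(s_j/R^2)$ in operator norm. Also $G_j^{1/2}\nabla H=\nabla H$ and $G_j^{1/2}\nabla g_j=\frac\gamma{\lambda'}(c_j\nabla H+O(1/R))$. The integrand is therefore

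$$\frac\gamma{\lambda'}\Big(c_j(\operatorname{tr}B+2nB_{jj})\nabla H-c_jG_jB\nabla H+G_j^{1/2}\xi_j\Big),\qquad|\xi_j|\le Cs_j/R.$$

Sum over $j\in J_q$ and divide by $2n$. The terms containing $B_{jj}$ give $b\nabla H$. Since $\|\frac1{2n}\sum c_jG_j\|_{\mathrm{op}}\le2$, the other explicit terms are $O(R|B|)$, and $R\le\sqrt n/R$. Finally, Cauchy–Schwarz and $U_*\le2\,\mathrm{Id}$ give

$$\Big|\frac1{2n}\sum_jG_j^{1/2}\xi_j\Big|^2\le\frac2{2n}\sum_j|\xi_j|^2\le\frac{Cn|B|^2}{R^2}.$$

This proves (14).

*Step 2: an approximate solution.* Let $\hat v=-\gamma(\lambda')^{-2}\mathbb 1_{\Omega_q}bP$, which is smooth, and put $\mathsf e=\gamma\beta/\lambda'$. By (11),

$$\Big\|\nabla\hat v+\frac\gamma{\lambda'}\mathbb 1_{\Omega_q}b\nabla P\Big\|_{L^2}\le CK\mathsf e/R.$$

The profiles satisfy $U_*\nabla P-\nabla H=p'S\,e_0+p''\nabla S$. By (8) and (12), replacing $S$ by $-\Delta S$ in the first term changes its product with $b$ by at most $CK\beta/R$ in $L^2(\Omega_q)$. Together with (10) and (14), this yields

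$$U_{q+1}\nabla\hat v+F=-\frac\gamma{\lambda'}\mathbb 1_{\Omega_q}b\,\big(-p'\Delta S\,e_0+p''\nabla S\big)+\mathcal R,\qquad\|\mathcal R\|_{L^2}\le CK\mathsf e/R.$$

For every smooth periodic $\zeta$, integration by parts gives

$$\int_{\Omega_q}b\,\big\langle-p'\Delta S\,e_0+p''\nabla S\,\big|\,\nabla\zeta\big\rangle=\frac1{\lambda'}\int_{\Omega_q}p'\,\big\langle\nabla S\,\big|\,\partial_0\zeta\,\nabla b-\partial_0b\,\nabla\zeta\big\rangle.$$

By (11), the right side is $O(K\beta\|\nabla\zeta\|_{L^2}/R^2)$. Testing (13) with $\zeta=v-\hat v$ and using (10), we find

$$\Big\|\nabla v+\frac\gamma{\lambda'}\mathbb 1_{\Omega_q}b\nabla P\Big\|_{L^2}\le CK\mathsf e/R.\tag{15}$$

Since $K\le R$, inequality (12) with $\omega=|\nabla P|$ then gives $\|\nabla v\|_{L^2}\le C\mathsf e$.

*Step 3: the upper bound.* On $\Omega_{q+1}^+$, the function $v$ and its derivatives solve the constant-coefficient equation $\operatorname{div}(U_0\nabla\,\cdot)=0$. Apply Caccioppoli's inequality to each first derivative, then to each second derivative, and sum the squares. The cutoffs can be chosen to depend only on $y_0$, with slope at most $C\lambda'$, so the constants are absolute. We obtain

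$$\|\nabla^2v\|_{\Omega_{q+1}}+(\lambda')^{-1}\|\nabla^3v\|_{\Omega_{q+1}}\le C\lambda'\|\nabla v\|_{L^2}\le C\gamma\beta.$$

With (11), this gives $m_{q+1}\le C_1\gamma\beta$, where $C_1$ does not depend on $K$ or $R$.

*Step 4: the lower bound.* Consider $\int_{\Omega_{q+1}}b\,b_{q+1}$ and write $u_{q+1}=u_q+v$. By (11), the contribution of $u_q$ has absolute value at most $\beta\sqrt n\,m_q\le\gamma\sqrt n\,\beta^2K/R$.

For the contribution of $v$, integrate by parts once in each $y_j$, $j\in J_{q+1}$. There are no boundary terms, because $\Omega_{q+1}$ constrains only $y_0$. Since $\sin z_j=-\sqrt n\,\partial_j\Theta$, the result is

$$-\lambda'\sqrt n\int_{\Omega_{q+1}}b\,\langle\nabla\Theta|\nabla v\rangle+O\big(\|\nabla b\|_{\Omega_q}\|\nabla v\|_{L^2}\big).$$

Using (11), (15), and $P=pS$ on $\Omega_{q+1}$, we get

$$\int_{\Omega_{q+1}}b\,b_{q+1}=\gamma\sqrt n\,\Big(\|b\,\omega(\lambda'\cdot)\|^2_{\Omega_q}+O(K\beta^2/R)\Big),\qquad\omega^2=\mathbb 1_I(z_0)\,p\,s\,|\nabla\Theta|^2.$$

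Here $\|\omega\|_\infty\le C$ and $\|\omega\|_{L^2}^2\ge\frac12(\frac12-\frac1{2R^2})\ge\frac18$. By (12), the integral is at least $c_1\gamma\sqrt n\,\beta^2$ with $c_1=1/16$, once $R/K$ is large. Cauchy–Schwarz gives $\beta_{q+1}\ge c_1\gamma\sqrt n\,\beta$. Choosing $K\ge C_1/c_1$ closes the induction. ∎

*Proof of Theorem 3.2.* Choose an even $L\ge0$ with $\lambda_L\le\lambda<\lambda_{L+2}$, and take $\Psi_j=\Psi_j^L$. These functions are quadratic near $0$. By (9) and the disjointness of the perturbations, they satisfy (5), and $|\nabla^iU_L|\lesssim\lambda^i$ for $i\le2$.

We use the dimension-free bound for Riesz transforms (Bakry, 1987): on a closed manifold with nonnegative Ricci curvature, $\|\nabla(-\Delta)^{-1/2}f\|_{L^\ell}\le C_\ell\|f\|_{L^\ell}$ for $f$ of mean zero, where $C_\ell$ depends only on $\ell\in(1,\infty)$. Apply it to the flat metric $U_*^{-1}$ with $\ell=4$, and by duality with $\ell=4/3$. It shows that smooth solutions of $\operatorname{div}(U_*\nabla w)=\operatorname{div}F$ satisfy $\|\nabla w\|_{L^4}\le C\|F\|_{L^4}$.

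By (10) and absorption, the same estimate holds for $U_L$ when $R$ is large. Apply it to the equation for $u_L$, and then to that equation differentiated once and twice. With Poincaré's inequality, this gives

$$\|u_L\|_{L^4}\lesssim1,\qquad\|\nabla^{1+i}u_L\|_{L^4}\lesssim\lambda^i\quad(i=0,1,2).$$

Next, $c_1\gamma\sqrt n\ge c_1\Lambda/(2R^5)\ge\Lambda^{1-\eta}$ for $\eta=C_0/\log n$, where $C_0=2\log(2R^5/c_1)$. Proposition 4.1 thus gives $\beta_L\gtrsim\lambda^{1-\eta}$.

The construction is invariant under permutations of $J_L=\{1,\dots,n\}$, acting on coordinates and indices together. Hence $\|\partial_{11}u_L\|_{\Omega_L}\ge\beta_L/n$. On $\Omega_L$, (10) and $|\Delta u_L|\le|\nabla^2u_L|$ show that $V_L:\nabla^2u_L$ differs from $\partial_{11}u_L$ by at most $2|\nabla^2u_L|/n$. Therefore

$$\|V_L:\nabla^2u_L\|_{\Omega_L}\ge\frac{\beta_L-2m_L}n\ge\frac{\beta_L}{2n}\gtrsim\lambda^{1-\eta}.$$

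Finally, let $u=\chi u_L$, where $\chi\in\mathcal C_c^\infty(\frac12\mathcal B)$ equals $1$ on a cube of side $2\pi$. Then

$$U_L:\nabla^2u=\chi f_0+2\langle U_L\nabla\chi|\nabla u_L\rangle+u_L\,U_L:\nabla^2\chi$$

is bounded in $L^4$, and (6) follows. ∎

## 5 BOUNDING $\phi^0_{\nu^a}-\phi^0_\nu$ FROM BELOW

This section proves Theorem 3.3. We test the marginal constraint against a solution of a linearized Monge–Ampère equation. González-Sanz et al. (2026) use such a test, together with a Hessian estimate, to prove stability. Here the failure of the Hessian estimate gives a lower bound.

After translating $Q$, we may take $x_*=0$. Let $\Phi$ be $\phi^0_\nu$ minus the constant in (7). For $y\in2\mathcal B$,

$$\nabla\Phi(\nabla\Psi_t(y),t,r)=\Gamma(y):=\big(y,-\Psi_1(y),\dots,-\Psi_{2n}(y),0\big).$$

Conversely, if $\nabla_x\Phi(x,t,r)=y\in2\mathcal B$, then $x=\nabla\Psi_t(y)$. Indeed, $x$ minimizes the convex function $\Phi(\cdot,t,r)-\langle\cdot|y\rangle$, which has a strict local minimum at $\nabla\Psi_t(y)$. So $\nu$-almost every point whose first $D$ coordinates form a vector $y\in2\mathcal B$ equals $\Gamma(y)$.

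Let $a\in\mathcal C_c^\infty(\mathcal B)$ be nonnegative with $\|a\|_\infty$ small, so that it is admissible. Put $\ell=\|\nabla a\|_\infty$.

**Step 1: the displacement is of order $\ell$.** Let $\mathbf X=(x,t,r)$ have law $\rho$, and put $\mathbf Z=\nabla\Phi(\mathbf X)$. Let $Z$ and $Y$ be the first $D$ coordinates of $\mathbf Z$ and of $\nabla\phi^0_{\nu^a}(\mathbf X)$. By uniqueness, $\phi^0_{\nu^a}$ is even in $r$. It is also convex, so $r\,\partial_r\phi^0_{\nu^a}\ge0$. Hence

$$\nabla\phi^0_{\nu^a}(\mathbf X)=\mathbf Y+\operatorname{sign}(r)a(Y)e_d,$$

where $\mathbf Y$ has law $\nu$, and $\mathbf Y=\Gamma(Y)$ when $Y\in2\mathcal B$.

The variable $\mathbf Z+\operatorname{sign}(r)a(Z)e_d$ also has law $\nu^a$. Put $\delta=|Y-Z|\,\mathbb 1_{\{Y\in\mathcal B\text{ or }Z\in\mathcal B\}}$. Optimality of $\nabla\phi^0_{\nu^a}$ gives

$$\mathbb E\big[\Phi(\mathbf X)+\Phi^*(\mathbf Y)-\langle\mathbf X|\mathbf Y\rangle\big]=\mathbb E\langle\mathbf X|\mathbf Z-\mathbf Y\rangle\le\mathbb E\big[|r|(a(Y)-a(Z))\big]\le\ell\,\mathbb E\delta.$$

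Let $h$ be the Legendre transform of $\Phi(\cdot,t,r)$ on $Q$. The first integrand is at least $h(Y)-h(Z)-\langle x|Y-Z\rangle$, and $x\in\partial h(Z)$. The convex function $h$ equals $\Psi_t$ on $2\mathcal B$, so it is uniformly convex there. If $Y$ or $Z$ lies in $\mathcal B$, then a fixed fraction of the segment $[Y,Z]$ lies in $2\mathcal B$, because $|Y-Z|\le2$. The integrand is thus $\gtrsim\delta^2$, and

$$\mathbb E\delta^2\lesssim\ell^2.\tag{16}$$

**Step 2: the form of the perturbation.** On $\mathcal B\times T\times[-1,1]$, define

$$\zeta(y,t,r)=(\phi^0_{\nu^a}-\phi^0_\nu)(\nabla\Psi_t(y),t,r).$$

This change of variables parametrizes the event $\{Z\in\mathcal B\}$, with $Z=y$. Its Jacobian $\det\nabla^2\Psi_t$ is bounded above and below. Almost everywhere,

$$\nabla_y\zeta=\nabla^2\Psi_t(y)(Y-y).\tag{17}$$

When $Y\in2\mathcal B$, we also have

$$\partial_{t_j}\zeta=-\Psi_j(Y)+\Psi_j(y)+\langle\nabla\Psi_j(y)|Y-y\rangle,\qquad\partial_r\zeta=\operatorname{sign}(r)a(Y).$$

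When $Y\notin2\mathcal B$, the derivatives of $\zeta$ are bounded and $\delta\gtrsim1$. In both cases,

$$|\nabla_{t,r}(\zeta-|r|a(y))|\lesssim\delta^2+\ell\delta.$$

Let $w(y)$ be the average of $\zeta-|r|a(y)$ over $T\times[-1,1]$. The $L^1$ Poincaré inequality on this box, together with (16) and (17), gives

$$\zeta=w(y)+|r|a(y)+\mathcal R,\qquad\|\mathcal R\|_{L^1}\lesssim\ell^2,\qquad\|\nabla w\|_{L^2(\mathcal B)}\lesssim\ell.\tag{18}$$

By its definition, $w$ also satisfies

$$\|w\|_{L^{4/3}(\mathcal B)}\lesssim\|\phi^0_{\nu^a}-\phi^0_\nu\|_{L^{4/3}(\rho)}+\|a\|_\infty.\tag{19}$$

**Step 3: testing the marginal constraint.** Let $\tilde u\in\mathcal C_c^\infty(\mathcal B)$. Since $Y$ and $Z$ have the same law, Taylor's formula and (16) give

$$\big|\mathbb E\langle\nabla\tilde u(Z)|Y-Z\rangle\big|\lesssim\ell^2\|\nabla^2\tilde u\|_\infty.$$

By (17), this expectation equals

$$\int\big\langle\operatorname{cof}(\nabla^2\Psi_t)\nabla\tilde u\,\big|\,\nabla_y\zeta\big\rangle\,\rho\,\mathrm dy\,\mathrm dt\,\mathrm dr.$$

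Insert (18). The density $\rho$ does not depend on $y$ and the cofactor matrix is divergence-free. Integration by parts therefore bounds the contribution of $\mathcal R$ by a multiple of $\ell^2\|\nabla^2\tilde u\|_\infty$. Integrating the other terms in $(t,r)$ gives

$$\Big|\int\big\langle U\nabla\tilde u\,\big|\,\nabla(w+\tfrac a2)\big\rangle+\frac1{12}\int\langle V\nabla\tilde u|\nabla a\rangle\Big|\lesssim\ell^2\|\nabla^2\tilde u\|_\infty.$$

By (18), replacing $\tilde u$ by $u$ on the left costs a multiple of $\ell\|\nabla(u-\tilde u)\|_{L^2}$. We then integrate by parts, and use (19) and $\|U:\nabla^2u\|_{L^4}\lesssim1$. With $\Xi=V:\nabla^2u$, this yields

$$\Big|\int a\,\Xi\Big|\lesssim\|\phi^0_{\nu^a}-\phi^0_\nu\|_{L^{4/3}(\rho)}+\|a\|_\infty+\ell^2\|\nabla^2\tilde u\|_\infty+\ell\|\nabla(u-\tilde u)\|_{L^2}.\tag{20}$$

**Step 4: choosing $\tilde u$.** We use Lipschitz truncation (Acerbi & Fusco, 1984) at level $M=\lambda^{8\eta}$. Let $E$ be the set where the Hardy–Littlewood maximal function of $|\nabla u|$ exceeds $M$. By (6), $|E|\lesssim M^{-4}$. For large $\lambda$ we have $E\subset\frac34\mathcal B$, since outside that ball the maximal function is $\lesssim\|\nabla u\|_{L^1}\lesssim1$.

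The restriction of $u$ to the complement of $E$ has Lipschitz constant $\lesssim M$. Let $u_M$ be an extension with the same constant. Then

$$\|\nabla(u-u_M)\|_{L^2}\lesssim|E|^{1/4}+M|E|^{1/2}\lesssim M^{-1}.$$

Let $\tilde u$ be the mollification of $u_M$ at scale $(M\lambda)^{-1}$. It is supported in $\mathcal B$ for large $\lambda$. Since $\|\nabla^2u\|_{L^2}\lesssim\lambda$,

$$\|\nabla(u-\tilde u)\|_{L^2}\lesssim\lambda^{-8\eta},\qquad\|\nabla^2\tilde u\|_\infty\lesssim\lambda^{1+16\eta}.\tag{21}$$

**Step 5: choosing $a$.** Since $V$ is divergence-free, $\int\Xi=0$. By (5) and (6), $\|\Xi\|_{L^4}\lesssim\lambda$ and $\|\nabla\Xi\|_{L^1}\lesssim\lambda^2$. Interpolation gives

$$\|\Xi\|_{L^1}\ge\|\Xi\|_{L^2}^3\,\|\Xi\|_{L^4}^{-2}\gtrsim\lambda^{1-3\eta}.$$

Put $\tau=\lambda^{-2-28\eta}$, and let $a$ be the mollification of $\tau\mathbb 1_{\{\Xi>0\}}$ at scale $\lambda^{-1-4\eta}$. For large $\lambda$, it is supported in $\mathcal B$, with $0\le a\le\tau$ and $\ell\lesssim\tau\lambda^{1+4\eta}$. Moreover,

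$$\int a\,\Xi\ge\tau\Big(\tfrac12\|\Xi\|_{L^1}-\lambda^{-1-4\eta}\|\nabla\Xi\|_{L^1}\Big)\gtrsim\tau\lambda^{1-3\eta}.$$

By (21) and $\eta<1/4$, each of the last three terms in (20) is $\lesssim\tau\lambda^{1-4\eta}$. For large $\lambda$, the remaining term is therefore $\gtrsim\tau\lambda^{1-3\eta}=\lambda^{-1-31\eta}$. ∎

## 6 CONCLUSION

Smoothness of the source gives a better than linear rate for $\psi^\varepsilon$ for each finite target. Uniformly over targets and in all dimensions, it gives no exponent above $1/2$.

Our construction requires a large dimension, which we have not tried to estimate. It also uses a density that depends on $d$ and has a large ratio $M_\rho/m_\rho$. It does not decide whether smooth sources admit a uniform linear rate in low dimension. In fixed high dimension, it locates the worst-case exponent for our source only within $[1/2,\,1/2+C_*/\log d]$.

## A PROOFS OF THE MAIN RESULTS

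### A.1 Density of Targets with Large Error

Take the source (4), with $n,k,\eta$ as in Theorem 3.2 and $n$ so large that $\eta<1/4$. Let $\mathcal C_0$ be the set of even targets $\mu$, supported in the interior of $\mathcal Y$, for which $\phi^0_\mu$ is constant on $O\times T\times[-1,1]$ for some open ball $O\subset Q$. This set contains $\delta_0$.

**Lemma A.1.** *Let $\mu\in\mathcal C_0$ and $\vartheta>0$. For all sufficiently small $\varepsilon$, there is $\mu'\in\mathcal C_0$ with*

$$\mathrm W_2(\mu,\mu')<\vartheta,\qquad\|\phi^\varepsilon_{\mu'}-\phi^0_{\mu'}\|_{L^1(\rho)}>\varepsilon^{1/2+32\eta}.$$

*Proof.* Let $\phi$ be $\phi^0_\mu$ minus its value on $O\times T\times[-1,1]$. By convexity, $\phi\ge0$. Let $x_*$ be the center of $O$, and take the functions $\Psi_j$ of Theorem 3.2 with $\lambda=\varepsilon^{-1/2}$.

*Inserting the construction.* Uniformly in $t$ and $\lambda$, $\Psi_t^*(x)$ is comparable to $|x|^2$, and $|\nabla\Psi_t(y)|$ is comparable to $|y|$. We can therefore fix a ball $\mathcal B_0$ of radius $4\pi\sqrt D$ such that $\Psi_t^*\circ\nabla\Psi_t>1$ on $2\mathcal B_0$. We then fix $\varrho>0$ with $x_*+\varrho\nabla\Psi_t(2\mathcal B_0)\subset O$. Both choices are independent of $t$ and $\lambda$. For $\sigma>0$, define

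$$\Phi_1=\max\Big\{\phi,\ \sigma+\sigma\Psi_t^*\Big(\frac{x-x_*}\varrho\Big)\Big\},\qquad\Phi=\max\{\Phi_1,2\sigma\},\qquad\nu=(\nabla\Phi)_\#\rho.$$

The function $\Phi$ is convex and even in $r$. As $\sigma\to0$, it converges uniformly to $\phi$, and its Lipschitz constant stays below a fixed number less than one. Both statements are uniform in $\lambda$. Uniform convergence of convex functions implies almost everywhere convergence of their gradients. So we can fix $\sigma$, independently of $\lambda$, with $\mathrm W_2(\mu,\nu)<\vartheta/2$.

Condition (7) holds for the rescaled functions $\sigma\Psi_j(\varrho\,\cdot/\sigma)$ and the ball $\mathcal B=\{\sigma y/\varrho:y\in\mathcal B_0\}$. Together with $u(\varrho\,\cdot/\sigma)$, these functions still satisfy (5) and (6), with different constants. Let $a$ be given by Theorem 3.3.

*Both targets belong to $\mathcal C_0$.* We have $\Phi=2\sigma$ whenever $x$ lies in a small fixed ball $O'$ centered at $x_*$. Hence $\nu\in\mathcal C_0$.

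Since $\Phi_1(x_*,t,r)=\sigma$, convexity gives $|\nabla_x\Phi|\ge\sigma/\operatorname{diam}Q$ where $\Phi_1>2\sigma$. Elsewhere $\nabla\Phi=0$ almost everywhere. Thus $\nu$-almost every point either is $0$ or has its first $D$ coordinates of norm at least $\sigma/\operatorname{diam}Q$. The same alternative holds for $\nu^a$, because $0\notin\mathcal B$.

By Proposition 3.1(ii) and the Lipschitz bound, $\phi^0_{\nu^a}-\phi^0_\nu\to0$ uniformly as $\lambda\to\infty$. By convexity, $\nabla_x\phi^0_{\nu^a}\to0$ uniformly on $\frac12O'\times T\times[-1,1]$. For large $\lambda$, the alternative above forces the full gradient to vanish almost everywhere on this set. Hence $\nu^a\in\mathcal C_0$, and $\mathrm W_2(\mu,\nu^a)<\vartheta$.

*One of them has a large error.* Theorem 3.3 and Proposition 3.1(iii) give

$$\|\phi^0_{\nu^a}-\phi^0_\nu\|_{L^{4/3}(\rho)}\gtrsim\lambda^{-1-31\eta},\qquad\|\phi^\varepsilon_{\nu^a}-\phi^\varepsilon_\nu\|_{L^{4/3}(\rho)}\lesssim\lambda^{-1-56\eta}.\tag{22}$$

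For large $\lambda$, there is therefore $\mu'\in\{\nu,\nu^a\}$ such that $f=\phi^\varepsilon_{\mu'}-\phi^0_{\mu'}$ satisfies $\|f\|_{L^{4/3}(\rho)}\gtrsim\lambda^{-1-31\eta}$. Proposition 3.1(i) gives $\|f\|_{L^2(\rho)}\lesssim\lambda^{-1}$. By interpolation,

$$\|f\|_{L^1(\rho)}\ge\frac{\|f\|^2_{L^{4/3}(\rho)}}{\|f\|_{L^2(\rho)}}\gtrsim\lambda^{-1-62\eta}.\tag{23}$$

The last quantity equals $\varepsilon^{1/2+31\eta}$, which proves the lemma for small $\varepsilon$. ∎

### A.2 Proof of Theorem 2.1

We first work on the box in dimension $4n+2$. Lemma A.1 with $\mu=\delta_0$ gives the lower bound in (i), with exponent $1/2+32\eta$. The upper bound is Proposition 3.1(i).

For (ii), let $\mathcal C$ be the $\mathrm W_2$-closure of $\mathcal C_0$, which is a compact metric space. For each $j\ge1$, the set

$$\big\{\mu\in\mathcal C:\ \|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^1(\rho)}>\varepsilon^{1/2+32\eta}\text{ for some }0<\varepsilon<1/j\big\}$$

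is open by continuity and dense by Lemma A.1. By Baire's theorem, some target lies in all of these sets.

For a general large $d$, take $n=\lfloor(d-2)/4\rfloor$. Stretch each factor $[1/k,1]$ of $T$ affinely onto $[-1,1]$, and divide the corresponding target coordinates by the stretching factor. This changes $\langle x|y\rangle$ only by a function of $y$. It therefore preserves the source potentials up to the change of variables, and the targets stay in the unit ball.

Add at most three source coordinates, uniform on $[-1,1]$, and set the corresponding target coordinates to zero. The potentials do not depend on the added variables. The resulting source is a positive polynomial on $[-1,1]^d$. Finally, choose $C_*$ so that $33\eta\le\eta_d$, and $d_0$ so that $\eta_d\le1/8$ and $n$ is as large as required above. ∎

### A.3 Proof of Corollary 2.2

By Section A.2, there is a target $\mu'$ whose error exceeds $\varepsilon^{1/2+32\eta}$. Partition $\mathcal Y$ into $O(\varepsilon^{-2d})$ cells with nonempty interior and diameter at most $\varepsilon^2$. Round their masses to multiples of $1/N$ with total one, and place the corresponding number of distinct points in each cell. The rounding moves a mass $O(\varepsilon^d)$. So the resulting uniform measure $\mu$ satisfies $\mathrm W_2(\mu,\mu')\lesssim\varepsilon^2$.

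Proposition 3.1(ii) gives

$$\|\phi^\varepsilon_\mu-\phi^0_\mu\|_{L^1(\rho)}\ge\varepsilon^{1/2+32\eta}-O(\varepsilon).$$

By (2), the left side is at most $2\|\psi^\varepsilon-\psi^0\|_\infty+2\varepsilon\log N$. Since $33\eta\le\eta_d\le1/8$, the first two claims follow for small $\varepsilon$. The last follows from $\psi^\varepsilon-\psi^0=\int_0^\varepsilon\dot\psi^s\,\mathrm ds$ and $\varepsilon^{-3/8}\ge N^{1/(9d)}$. ∎

### A.4 Proof of Theorem 2.3

Define $\lambda$ by $\tau=\lambda^{-2-28\eta}$, and take the targets $\nu,\nu^a$ from the proof of Lemma A.1 with $\mu=\delta_0$. Then $\mathrm W_\infty(\nu,\nu^a)\le\tau$.

By Proposition 3.1(ii), $f=\phi^0_{\nu^a}-\phi^0_\nu$ satisfies $\|f\|_{L^2(\rho)}\lesssim\tau^{1/2}\le\lambda^{-1}$. By (22), the computation (23) applies to $f$ and gives

$$\|f\|_{L^1(\rho)}\gtrsim\lambda^{-1-62\eta}\ge\tau^{1/2+31\eta}.$$

The change of variables in Section A.2 preserves this norm and does not increase $\mathrm W_\infty$. Since $31\eta<\eta_d$, the theorem follows for small $\tau$. ∎
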